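# Safe Stage-Aware Learning for Dynamic Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

Stage-aware learning estimates a dynamic treatment regime by weighting each patient's outcome with a function $\phi$ of the number of stages at which the observed and recommended treatments agree. Crediting partial matches gives up Fisher consistency, but one would still expect the resulting regime to do at least as well as treatments assigned at random. We determine exactly when it does. A weighting has this guarantee for all problems with finite treatment sets if and only if the successive penalties for mismatches are nonnegative, nonincreasing, log-convex and not all zero. The proof rests on a representation of the maximizing regime which, for binary treatments, is a two-player game with randomly ordered turns. For binary treatments we also quantify the harm of other weightings. Tolerating any fixed positive number of mismatches can produce a regime whose value tends to 0 while random treatment has value tending to 1. For smooth convex weightings we obtain the worst-case harm with its exact asymptotic constant.

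## 1. Introduction

A dynamic treatment regime (DTR) recommends a treatment at each of $T$ decision stages from the patient's history (Robins, 1986; Murphy, 2003). Value-search methods estimate a DTR by maximizing an inverse probability weighted estimator (IPWE) of its mean outcome (Zhao et al., 2015). An IPWE uses only patients who followed the candidate regime at every stage, and these become rare as $T$ grows.

Ye et al. (2024) address this curse of full-matching by giving weight $\phi(K)$ to a patient who matches the regime at $K$ stages. Their Stage-Aware Learning (SAL) uses a linear $\phi$, and their general framework leaves $\phi$ to the analyst. However, changing $\phi$ changes the regime being estimated. The regime is scored on patients who follow it in part and is then given to patients who follow it in full.

In this paper, we ask which weightings can make those patients worse off than random treatment would. We call a weighting *safe* if it never does. Random treatment is the natural benchmark: its value is the mean outcome of an equally randomized trial, and, like the weighted objective, it does not depend on the propensities.

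We make three contributions. First, we characterize all safe weightings at every horizon. Classical policy improvement covers linear and exponential weightings. We show that the full answer is a convex cone described by log-convexity. It contains every positive combination of SAL and the IPWE, and it excludes $\phi(k)=k^2$ when $T\ge3$.

Second, we show that a seemingly cautious relaxation of the IPWE fails as badly as possible. If patients with one mismatch receive any fixed partial credit and patients with more are discarded, the worst-case harm tends to the whole range of the outcome.

Third, we compute the worst-case harm of smooth convex weightings with binary treatments. For $\phi(k)=k^d$ with fixed $d\ge2$ and outcomes in $[0,1]$, it is asymptotic to $0.1503\ldots\times(d-1)/\sqrt T$. When $d$ is of order $\sqrt T$, the normalized weights have bounded variance and the harm does not vanish.

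Section 2 gives the setting, an example and related work. Section 3 solves the weighted objective for arbitrary $\phi$. Section 4 states the main theorems, and Section 5 discusses their scope. Proofs are in the Appendix.

## 2. Background

### 2.1 Notation and Preliminary

At stage $t=1,\dots,T$, a patient with full history $H_t=(X_1,A_1,\dots,X_t)$ receives a treatment $A_t$ from a fixed set of $L_t\ge2$ treatments, with propensity $\pi_t(A_t\mid H_t)$. A problem is *binary* if every treatment set is $\{-1,+1\}$. The total reward is $R\in[0,1]$. A regime $\mathscr D=(D_1,\dots,D_T)$ is any sequence of measurable maps from histories to treatments.

**Assumption 1** (Identification). The stable unit treatment value assumption and sequential ignorability hold, and all propensities are positive.

Let $V(\mathscr D)=\mathbb E^{\mathscr D}R$ be the mean reward when $\mathscr D$ is followed. Let $V^{\rm rand}$ be the mean reward when all treatments are drawn independently and uniformly.

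### 2.2 Partially Matching Estimators

Write $m_t=\sum_{j\le t}\mathbb I\{A_j\ne D_j(H_j)\}$ and $\rho_t=\prod_{j\le t}\pi_j(A_j\mid H_j)^{-1}$, with $m_0=0$ and $\rho_0=1$. The matching number is $K=T-m_T$. The general objective of Ye et al. (2024) is
$$V^\phi(\mathscr D)=\mathbb E\{\rho_T\,R\,\phi(K)\}.$$
The IPWE corresponds to $\phi(k)=\mathbb I(k=T)$, SAL to $\phi(k)=k/T$, and their $k_0$-IPWE to $\phi(k)=\mathbb I(k=k_0)$. We describe $\phi$ by its *mismatch prices*
$$u(m)=\phi(T-m)-\phi(T-m-1),\qquad m=0,\dots,T-1.$$
Thus $u(m)$ is the weight lost at the $(m+1)$th mismatch.

**Definition 1.** The weighting $\phi$ is *safe* if, in every $T$-stage problem, every maximizer $\mathscr D$ of $V^\phi$ satisfies $V(\mathscr D)\ge V^{\rm rand}$. Its *binary harm*, ${\rm Harm}(\phi)$, is the supremum of $V^{\rm rand}-V(\mathscr D)$ over binary $T$-stage problems and maximizers $\mathscr D$ of $V^\phi$.

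### 2.3 Harm from Partial Matching and Related Works

Take four binary stages with $\phi(4)=2$, $\phi(3)=1$ and $\phi=0$ otherwise. This weighting is nondecreasing and convex. Before rescaling to $[0,1]$, let the rewards be as follows.

- If $A_1=-1$, the reward is 12.
- If $A_1=+1$ and $A_3=+1$, it is 10.
- If $A_1=+1$ and $A_3=-1$, it is 19 or 0 according to $A_4$.

Then $V^\phi$ is twice the reward on the regime's own path, plus the rewards on the four paths with one mismatch. Table 1 gives the best total for each possible own path.

| Own reward | Mismatch at 1 | at 2 | at 3 | at 4 | $V^\phi$ |
|---|---|---|---|---|---|
| 19 | 12 | 19 | 10 | 0 | 79 |
| 12 | 19 | 12 | 12 | 12 | 79 |
| **10** | 12 | 19 | 19 | 10 | **80** |
| 0 | 12 | 19 | 10 | 19 | 60 |

*Table 1: Every maximizer has value 10, whereas $V^{\rm rand}=10.875$.*

The maximizer collects credit for the reward 19, which none of the patients who follow it receive.

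Two families are safe by known arguments. SAL acts greedily on the $Q$-function of random treatment, so Howard's (1960) policy improvement theorem applies. Laidlaw et al. (2023) study when this greedy rule is optimal. An increasing exponential $\phi$ amounts to following the regime with independent errors. The closest earlier result concerns this case: Shani et al. (2019, Proposition 3) show that the best policy under independent mixing with a baseline still improves on that baseline when the mixing is removed. Grand-Clément and Pauphilet (2022) develop the same model for partial adherence, and note that independence over time is crucial to their treatment of random adherence. A general nonnegative $\phi$ produces errors that are dependent over time.

Laha et al. (2024, 2025) study Fisher consistent surrogates for the full-matching objective. Our question concerns what remains when that objective is itself replaced.

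## 3. Methodology

### 3.1 The Maximizing Regime

Set $\delta_T(h,a,m)=u(m)\,\mathbb E(R\mid H_T=h,A_T=a)$. For $t=T,\dots,2$ and $0\le m\le t-2$, define
$$\delta_{t-1}(h,a,m)=\mathbb E\Big[\max_{a'}\delta_t(H_t,a',m)+\sum_{a'}\delta_t(H_t,a',m+1)-\max_{a'}\delta_t(H_t,a',m+1)\,\Big|\,H_{t-1}=h,A_{t-1}=a\Big].\tag{1}$$

**Proposition 1.** *For any $\phi$ and $\mathscr D$, let $G_t=\max_a\delta_t(H_t,a,m_{t-1})-\delta_t(H_t,D_t(H_t),m_{t-1})$. Then*
$$\max V^\phi-V^\phi(\mathscr D)=\sum_{t=1}^T\mathbb E(\rho_{t-1}G_t).\tag{2}$$
*Hence $\mathscr D$ is a maximizer if and only if each $D_t(H_t)$ almost surely maximizes $\delta_t(H_t,\cdot,m_{t-1})$.*

Suppose now that $u\ge0$. Define $N_0=u$ and
$$N_{s+1}(m)=N_s(m)+(L_{T-s}-1)N_s(m+1),\qquad p_s(m)=1-q_s(m)=\frac{N_s(m)}{N_{s+1}(m)}.$$
An *option* $o=(h,a)$ at stage $T-s$ has $s$ stages after it. Its *index* is $I_s(o,m)=\delta_{T-s}(h,a,m)/N_s(m)\in[0,1]$. Let "rest" denote the average after deleting one largest entry. With $H=H_{T-s}$, equation (1) becomes
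$$I_{s+1}(o,m)=\mathbb E\Big[p_s(m)\max_aI_s((H,a),m)+q_s(m)\operatorname*{rest}_aI_s((H,a),m+1)\,\Big|\,o\Big].\tag{3}$$
If $N_s(m)=0$, then $\delta_{T-s}(\cdot,\cdot,m)=0$, and the corresponding term has coefficient zero and is omitted.

Patients who follow the regime always have $m=0$. Their treatment nevertheless depends, through (3), on the indices at larger $m$.

### 3.2 A Random-Turn Game

For binary treatments, "rest" is the minimum. Draw $Z\in\{0,1\}^s$, independently of the patient, from
$$P_{s,m}(z)=\frac{u(m+|z|)}{N_s(m)},\qquad N_s(m)=\sum_j\binom sju(m+j),$$
and write $J=|Z|=\sum_iZ_i$. Starting from the option $o$, reveal one coordinate of $Z$ per stage. A player who maximizes $R$ chooses the treatment if the coordinate is 0, and a player who minimizes $R$ chooses if it is 1.

**Proposition 2.** *Let treatments be binary, $u\ge0$ and $N_s(m)>0$.*

*(a) The value of this game is $I_s(o,m)$.*

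*(b) Let $I,I'$ be the values of one option under two such laws $P,P'$, possibly from different prices. There is $f:\{0,1\}^s\to[0,1]$ with $E_Pf\le I$ and $I'\le E_{P'}f$. In particular, $|I-I'|$ is at most the total variation distance between $P$ and $P'$.*

*(c) If the reward is a nonincreasing function $f$ of the number of $-1$ treatments in the last $s$ stages, then $I_s(o,m)=E_{s,m}f(J)$.*

Under SAL the turns are fair coin tosses, and under the IPWE the maximizing player always moves. Games with independent turns are studied by Peres et al. (2007) and, as a model of robust control, by Tessler et al. (2019). Here the turns are exchangeable, and the opponent arises from an objective that contains no adversary.

**Remark 1.** By (c), an option that pays 1 for a single treatment sequence and 0 otherwise has index $u(0)/N_{T-1}(0)$ at the first stage. If $u(m)>0$ for some $m\ge1$, a sure reward slightly below 1 is preferred to it. So no nondecreasing weighting that distinguishes between partial matches is Fisher consistent.

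## 4. Theoretical Results

### 4.1 Characterization of safe weightings

**Theorem 1.** *Fix $T\ge1$. A weighting $\phi:\{0,\dots,T\}\to\mathbb R$ is safe if and only if*
$$u(0)>0,\qquad u(0)\ge\dots\ge u(T-1)\ge0,\qquad u(m)^2\le u(m-1)u(m+1)\quad(1\le m\le T-2).\tag{4}$$
*Under (4), every regime satisfies*
$$V(\mathscr D)\ge V^{\rm rand}-\frac{\max V^\phi-V^\phi(\mathscr D)}{u(0)}.\tag{5}$$

Monotonicity of the prices ensures that the index of an option is at least its value under random treatment. Log-convexity ensures that a mismatch never raises an index, so that a patient who follows the regime receives, in expectation, at least what the index promised.

Sums of log-convex sequences are log-convex, so the safe weightings form a convex cone. This is not apparent from Definition 1, since a maximizer of a sum need not maximize either term. The cone contains all positive combinations of SAL, the IPWE and the weightings $e^{\lambda k}$ with $\lambda>0$.

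Inequality (5) also applies to estimated regimes. If $\hat{\mathscr D}$ maximizes an empirical objective $\hat V^\phi$ over a class containing a population maximizer, its harm is at most $2\sup|\hat V^\phi-V^\phi|/u(0)$, with the supremum over that class.

**Remark 2.** Every $k_0$-IPWE with $k_0<T$ is unsafe. So are the binomial weightings in Appendix C of Ye et al. (2024), which have $u(0)<0$. By Proposition 1, their unrestricted population maximizers give fully adherent patients the worse treatment at the last stage.

The necessity proof uses stages with more than two treatments. The next two theorems concern binary treatments only.

### 4.2 Tolerating a bounded number of mismatches

**Theorem 2.** *Fix $M\ge1$ and $w(0)\ge\dots\ge w(M)>0$, and put $w(m)=0$ for $m>M$. For $\phi_T(k)=w(T-k)$,*
$$\lim_{T\to\infty}{\rm Harm}(\phi_T)=1.$$

Thus, for any fixed $0<\epsilon<1$, the IPWE plus $\epsilon$ times the $(T-1)$-IPWE has asymptotically the largest possible harm. The IPWE plus $\epsilon$ times SAL has none.

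### 4.3 Exact harm of smooth weightings

**Assumption 2** (Slowly Varying Prices). The prices $u$ of $\phi_T$ are positive and nonincreasing. There are a constant $C$, a continuous function $\kappa$ on $[0,3/4]$ and numbers $1/T\le\gamma_T\le C$ such that $\ell=\log u$ satisfies, uniformly in $0\le m\le3T/4$,
$$\ell(m)-\ell(m+1)\le CT^{-1/2},\qquad 2\ell(m+1)-\ell(m)-\ell(m+2)=\gamma_TT^{-3/2}\{\kappa(m/T)+o(1)\}.$$

The function $\kappa$ may change sign. Its positive part $\kappa^+$ measures the failure of log-convexity. Let $\Phi$ be the standard normal distribution function.

**Theorem 3.** *Under Assumption 2,*
$${\rm Harm}(\phi_T)=2\Phi\Big(\frac{\gamma_T\Theta}{2}\Big)-1+o(\gamma_T),\qquad\Theta=\frac14\int_0^1\kappa^+(y/2)\sqrt y\,dy.$$

**Corollary 1.** *(a) Let $\phi_T(k)=k^d$ with $2\le d=O(\sqrt T)$. Then*
$${\rm Harm}(\phi_T)=2\Phi\Big(\frac{\Theta_0(d-1)}{2\sqrt T}\Big)-1+o\Big(\frac d{\sqrt T}\Big),\qquad\Theta_0=1-\frac{\log(1+\sqrt2)}{\sqrt2}\approx0.3768.$$

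*(b) Let $\phi_T(k)=F(k/T)$, where $F\in C^3[0,1]$, $F'>0$ and $F''\ge0$. Then*
$$\sqrt T\,{\rm Harm}(\phi_T)\to\frac1{4\sqrt{2\pi}}\int_0^1\big\{-(\log F')''(1-y/2)\big\}^+\sqrt y\,dy.$$

By (b), even with binary treatments, such a function of the matching percentage can avoid harm at all horizons only if $F'$ is log-convex on $[1/2,1]$.

The harm is also not a consequence of unstable weights. Under equal randomization, $\mathbb E\phi(K)^2/\{\mathbb E\phi(K)\}^2$ equals $2^T$ for the IPWE. It tends to $e^{c^2}$ for both $k^{c\sqrt T}$ and $e^{2ck/\sqrt T}$, for any $c>0$. The first of these has limiting harm $2\Phi(c\Theta_0/2)-1$, and the second is safe.

## 5. Discussion

We have shown that partial matching retains a policy improvement guarantee exactly when the mismatch prices satisfy (4). The condition can be checked before any data are collected, and it leaves a large family of weightings between SAL and the IPWE.

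Like Fisher consistency, safety concerns the population target over unrestricted regimes. The sample size needed to make the error in (5) small may still be exponential in $T$, and misspecified classes of regimes are not covered. Theorems 2 and 3 describe worst cases and say nothing about how often harm occurs in practice.

We have not characterized zero harm for binary treatments at a *fixed* horizon, where (4) is sufficient but not necessary. For example, when $T=3$, the index $I_1(o,m)$ is at most the optimal value of $o$ for every $m$. Then (3) and Lemma 1(i) below show that all positive nonincreasing prices have zero binary harm.

## Appendix A. Theoretical proof

### A.1 Proof of Propositions 1 and 2

**Proof of Proposition 1.** Let $W_{T+1}(m)=\phi(T-m)R$. Suppressing the history in $W$, define
$$Q_t(h,a,m)=\mathbb E\{W_{t+1}(m)\mid H_t=h,A_t=a\},$$
$$W_t(m)=\sum_aQ_t(H_t,a,m+1)+\max_a\{Q_t(H_t,a,m)-Q_t(H_t,a,m+1)\}.$$
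Subtracting $W_t(m+1)$ from $W_t(m)$ shows that the differences $Q_t(h,a,m)-Q_t(h,a,m+1)$ satisfy (1) and its terminal condition. They therefore equal $\delta_t(h,a,m)$.

Inverse weighting turns the average over $A_t$ into a sum, and every treatment except $D_t(H_t)$ adds a mismatch. Hence
$$\begin{aligned}\mathbb E\{\rho_tW_{t+1}(m_t)\mid H_t\}&=\rho_{t-1}\Big\{\sum_aQ_t(H_t,a,m_{t-1}+1)+\delta_t(H_t,D_t(H_t),m_{t-1})\Big\}\\&=\rho_{t-1}\{W_t(m_{t-1})-G_t\}.\end{aligned}$$
Telescoping gives $V^\phi(\mathscr D)=\mathbb EW_1(0)-\sum_t\mathbb E(\rho_{t-1}G_t)$. Given $D_1,\dots,D_{t-1}$, the count $m_{t-1}$ is a function of $H_t$. We can thus choose the rules successively so that every $G_t$ vanishes, which proves (2). ∎

**Proof of Proposition 2.** Under $P_{s+1,m}$, the first turn is 0 with probability $p_s(m)$. Given $Z_1=z$, the remaining turns have law $P_{s,m+z}$. So (3) is the backward induction for the game, which proves (a).

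For (b), match an optimal strategy of the minimizing player under $P$ against an optimal strategy of the maximizing player under $P'$. Let $f(z)$ be the resulting mean reward when the turns are $z$. Optimality gives both inequalities.

For (c), always playing $+1$ guarantees the maximizing player at least $f(J)$. Always playing $-1$ holds the reward to at most $f(J)$. ∎

### A.2 Proof of Theorem 1

**Lemma 1.** *Let $u>0$, and let $\mu(o)$ be the mean reward when uniformly random treatments follow $o$.*

*(i) If $u$ is nonincreasing, then $I_s(o,m)\ge\mu(o)$.*

*(ii) If $u$ is log-convex, then $I_s(o,m)$ is nonincreasing in $m$.*

**Proof.** We use induction on $s$, starting from $I_0(o,m)=\mu(o)$.

In (i), $N_s$ is nonincreasing, so $p_s(m)\ge1/L_{T-s}$. Replace the indices on the right of (3) by their lower bounds $\mu$. The resulting combination of the maximum and the rest is at least the plain average, which proves the claim.

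In (ii), $N_s$ is a sum of log-convex sequences and hence log-convex. So $p_s(m)$ is nonincreasing in $m$. Let $Y_m$ and $Y'_m$ be the maximum and the rest of $I_s((H,\cdot),m)$. Both are nonincreasing in $m$, and $Y_m\ge Y'_{m+1}$. Therefore
$$p_s(m+1)Y_{m+1}+q_s(m+1)Y'_{m+2}\le p_s(m+1)Y_m+q_s(m+1)Y'_{m+1}\le p_s(m)Y_m+q_s(m)Y'_{m+1}.$$
Taking conditional expectations completes the induction. ∎

**Sufficiency.** Assume (4). If some price is zero, log-convexity propagates the zero down to $u(1)$, and all later prices vanish by monotonicity. Then $V^\phi$ is $u(0)V$ plus a constant, and (5) follows from $\max V\ge V^{\rm rand}$.

Otherwise $u>0$. For any regime, put
$$c_s=\mathbb E^{\mathscr D}I_s\big((H_{T-s},A_{T-s}),0\big),\qquad\text{so that }c_0=V(\mathscr D).\tag{6}$$
By (3) and Lemma 1(ii),
$$c_{s+1}\le\mathbb E^{\mathscr D}\max_aI_s((H_{T-s},a),0)=c_s+\frac{\mathbb E^{\mathscr D}G_{T-s}}{N_s(0)}.$$
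By Lemma 1(i), $V^{\rm rand}\le c_{T-1}+\mathbb EG_1/N_{T-1}(0)$. Moreover, $N_s(0)\ge u(0)$ and
$$\mathbb E^{\mathscr D}G_t=\mathbb E\{\rho_{t-1}\mathbb I(m_{t-1}=0)G_t\}\le\mathbb E(\rho_{t-1}G_t).$$
Summing and applying (2) gives (5), and hence safety.

**Necessity.** For a constant reward, (2) shows that $V^\phi$ does not depend on the regime. Increasing affine changes of $R$ therefore preserve maximizers, and we may use any bounded rewards. We first treat three short horizons, writing $u_m=u(m)$.

*One stage.* If $u_0\le0$, choosing the worse of two treatments is a maximizer. So safety requires $u_0>0$.

*Two stages.* Suppose $u_1>u_0>0$, and choose $y$ with $u_0/u_1<y<1$. Call a last-stage choice between rewards $1$ and $-y$ a *gamble*. Let the first stage offer a gamble or a sure reward 0. The gamble has $\delta_1=u_0-yu_1<0$, so maximizers have value 0. But $V^{\rm rand}=(1-y)/4>0$, so the prices are unsafe.

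*Three stages.* Suppose $u\ge0$, $u_0>0$ and $u_1^2>u_0u_2$. Choose $y>0$ with $u_0-yu_1<0$ and $g:=u_1-yu_2>0$. These two numbers are the values of $\delta_2$ for a gamble at $m=0$ and $m=1$.

Consider a second stage offering a sure 0 and two gambles. An adherent patient is given the sure 0. Yet by (1), a first-stage treatment leading there has $\delta_1=0+2g-g=g$. Let all other first-stage treatments give a sure reward $c$, where $0<c<g/N_2(0)$. Their $\delta_1=cN_2(0)$ is smaller than $g$, so maximizers have value 0. As $L_1\to\infty$, $V^{\rm rand}\to c>0$, so the prices are unsafe.

*General $T$.* Let $\phi$ be safe, and take $r\le3$ and $0\le j\le T-r$. Precede any $r$-stage problem by $T-r-j$ stages, and follow it by $j$ stages with $L$ treatments each, where no added stage affects the reward. At each of the last $j$ stages, (1) reads $\delta_{t-1}(m)=\delta_t(m)+(L-1)\delta_t(m+1)$. Adherent patients enter the $r$ stages with $m=0$. By Proposition 1, they are treated exactly as in the $r$-stage problem with prices
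$$\tilde u(m)=(L-1)^{-j}\sum_{i=0}^j\binom ji(L-1)^iu(m+i),\qquad0\le m<r.$$
These prices must be safe, and $\tilde u(m)\to u(m+j)$ as $L\to\infty$.

The case $r=1$ gives $u(0)>0$ and $u(j)\ge0$ for all $j$. Consequently $\tilde u\ge0$ and $\tilde u(0)>0$ in every case. Now $r=2$ gives $u(j)\ge u(j+1)$, and $r=3$ gives $u(j+1)^2\le u(j)u(j+2)$. ∎

### A.3 Proof of Theorem 2

Both binary lower bounds use a *comb*, a deterministic problem without covariates. It resembles the procrastination examples of Kleinberg and Oren (2014): the regime passes up one exit after another.

An $(s+1)$-stage continuation $S_{s+1}$ offers treatment $+1$, leading to $S_s$, and treatment $-1$, leading to an $s$-stage exit $B_s$. The construction starts from some $S_{s_0}$ with constant reward $v$, and the full problem is $S_T$. Let $x_s(m)$ and $\beta_s(m)$ be the indices of $S_s$ and $B_s$. By (3),
$$x_{s+1}(m)=p_s(m)\max\{x_s(m),\beta_s(m)\}+q_s(m)\min\{x_s(m+1),\beta_s(m+1)\}.\tag{7}$$
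We use two facts.

- If $x_s(0)\ge\beta_s(0)$ for all $s_0\le s<T$, some maximizer never exits and has value $v$.
- If $B_{T-r},\dots,B_{T-1}$ pay sure rewards of at least $c$, then $V^{\rm rand}\ge(1-2^{-r})c$.

Ties are inessential when $u\ge0$ and $u(0)>0$. A small bonus at the end of that maximizer's path makes every maximizer follow the path.

Now take the prices of Theorem 2. They are nonnegative and do not depend on $T$, with $u(M)>0$ and $u(m)=0$ for $m>M$. As $s\to\infty$,
$$N_s(m)\sim u(M)\frac{s^{M-m}}{(M-m)!},\qquad0\le m\le M.$$
Hence $p_s(m)\to1$, $q_s(0)\sim M/s$ and $P_{s,0}(J=M)\to1$. Also $q_s(M)=0$, so only $m\le M$ matters in (7).

Fix $0<\eta<1/3$. Choose $s_0\ge M$ so that $p_s(m)\ge1-\eta$ and $P_{s,0}(J<M)\le\eta$ for all $s\ge s_0$ and $m\le M$. Take $v=\eta$.

Let $B_s$ pay 1 if fewer than $M$ of its treatments are $-1$, and pay $b_s\in[0,1]$ otherwise. By Proposition 2(c), $\beta_s(m)=1$ for $1\le m\le M$, while $b_s$ can be chosen to give $\beta_s(0)$ any value in $[\eta,1]$. Choose $\beta_s(0)=x_s(0)$. This is possible at every step because (7) preserves $x_s(m)\ge\eta$. Then
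$$x_{s+1}(m)\ge p_s(m)\ge1-\eta\quad(1\le m\le M),\qquad x_{s+1}(0)=p_s(0)x_s(0)+q_s(0)x_s(1).$$
Since $\sum_sq_s(0)=\infty$, there is $s_1$ with $x_{s_1}(m)\ge1-2\eta$ for all $0\le m\le M$.

For $s\ge s_1$, let $B_s$ instead pay the sure reward $1-2\eta$. By (7), the bound $x_s(m)\ge1-2\eta$ persists. Thus
$${\rm Harm}(\phi_T)\ge(1-2^{s_1-T})(1-2\eta)-\eta.$$
Let $T\to\infty$ and then $\eta\to0$. ∎

### A.4 Proof of Theorem 3

Write $\gamma=\gamma_T$, $M=\lceil\log^2T\rceil$, $\kappa_s=\kappa(s/(2T))$ and
$$\chi(y)=\tfrac14\kappa^+(y/2)\sqrt y,\qquad\iota(c)=\Phi'(\Phi^{-1}(c)),$$
with $\iota(0)=\iota(1)=0$. The function $\iota$ is continuous and concave, its maximum is $(2\pi)^{-1/2}$, and $(\Phi^{-1})'=1/\iota$.

**Lemma 2.** *The following hold uniformly in $1\le m\le M$, $0\le s\le T-1-m$, options $o$ and $c\in[0,1]$.*

*(i) $1/2-o(1)\le q_s(m-1)\le1/2$.*

*(ii) $I_s(o,1)-I_s(o,0)\le(2\gamma/T)\{\chi(s/T)\,\iota(I_s(o,0))+o(1)\}$.*

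*(iii) If $\kappa_s\ge0$, there is an $s$-stage exit, not depending on $m$, with $\beta_s(0)=c$ and*
$$\beta_s(m)=c+(2m\gamma/T)\{\chi(s/T)\iota(c)+o(1)\}.$$

**Proof.** *Localization.* Put $j_0=\lfloor s/2\rfloor$, $\xi=(J-j_0)/\sqrt T$ and $r_m=u(m+J)/u(m+j_0)$, allowing also $m=0$. The density of $P_{s,m}$ relative to fair coin tosses is proportional to $r_m$. Call $\{|\xi|\le T^{1/6}\}$ the *window*.

Monotonicity of $u$ and the slope bound give $r_m\le e^{C|\xi|}$ everywhere, and $r_m\ge e^{-C|\xi|}$ on the window. By Hoeffding's inequality, the fair-coin mean of $r_m$ is bounded above and away from zero. The Cauchy–Schwarz inequality then gives
$$P_{s,m}(|\xi|>x)\le C_1e^{-x^2/2}.\tag{8}$$
In particular, the mass outside the window is $o(T^{-2})$, and so $o(\gamma/T)$.

The ratio $N_s(m)/N_s(m-1)=E_{s,m-1}\{u(m+J)/u(m-1+J)\}$ therefore lies in $[1-o(1),1]$. This proves (i).

*Likelihood ratio.* On the window, summing the $m|J-j_0|$ second differences of $\ell$ gives
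$$\log(r_m/r_0)=-(m\gamma/T)\,\xi\,\{\kappa_s+o(1)\},$$
which tends to zero uniformly. With (8), this shows that $r_m/r_0$ differs from $1-(m\gamma/T)\kappa_s\xi$ by $o(m\gamma/T)$ in $L^1(P_{s,0})$. Hence, uniformly over $f:\{0,1\}^s\to[0,1]$,
$$E_{s,m}f-E_{s,0}f=\frac{{\rm Cov}_{s,0}(f,r_m/r_0)}{E_{s,0}(r_m/r_0)}=\frac{m\gamma}T\{\kappa_s{\rm Cov}_{s,0}(f,-\xi)+o(1)\}.\tag{9}$$

*Largest covariance.* On the window, $\log r_0=-\lambda\xi+o(1)$, where $\lambda=\sqrt T\{\ell(j_0)-\ell(j_0+1)\}\in[0,C]$. Take any subsequence along which $s/T\to y$ and $\lambda$ converges. Under fair tosses, $\xi$ tends in law to $N(0,y/4)$, and exponential tilting only shifts this limit. By (8), the law of $\xi-E_{s,0}\xi$ under $P_{s,0}$ thus tends to $N(0,y/4)$ in Wasserstein-1 distance.

Among $f\in[0,1]$ with mean $c$, the largest covariance with a centered variable is the integral of its quantile function over $[1-c,1]$. It is attained by a threshold function, possibly fractional at the threshold. This integral is 1-Lipschitz in Wasserstein-1 distance and equals $\sigma\iota(c)$ for $N(0,\sigma^2)$. So, uniformly in $s$ and $c$,
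$$\max_{f:\,E_{s,0}f=c}{\rm Cov}_{s,0}(f,\pm\xi)=\tfrac12\sqrt{s/T}\,\iota(c)+o(1).\tag{10}$$
For $-\xi$, the optimal $f$ is a nonincreasing function of $J$. Equations (9) and (10) with Proposition 2(c) give (iii).

*Proof of (ii).* Fix $\eta>0$, and first suppose $\kappa_s\ge-\eta$. Take $f$ from Proposition 2(b) for $P_{s,0}$ and $P_{s,1}$, and increase it until $E_{s,0}f=I_s(o,0)$. Since $|\kappa_s|\le\kappa_s^++\eta$, equations (9) and (10) give (ii) with an extra error of at most $\eta\gamma/T$.

If $\kappa_s<-\eta$, then for large $T$ the sequence $\ell$ is convex on $\{0\le j\le s+1:|j-j_0|\le T^{2/3}+1\}$. Extend it linearly on both sides. The new prices are log-convex and nonincreasing and obey the slope bound, so (8) holds for them too. For $m=0,1$, the old and new turn laws agree conditionally on the window, and so are $o(\gamma/T)$ apart in total variation. Lemma 1(ii) and Proposition 2(b) give $I_s(o,1)-I_s(o,0)\le o(\gamma/T)$. As $\eta$ is arbitrary, (ii) follows. ∎

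#### A.4.1 Upper bound

Take any binary problem and any maximizer, and define $c_s$ by (6). Then $c_0=V(\mathscr D)$, and $c_{T-1}\ge V^{\rm rand}$ by Lemma 1(i).

In (3), bound the minimum by its value at the treatment that the regime chooses at $m=0$. Lemma 2(i)–(ii) and Jensen's inequality give
$$c_{s+1}\le c_s+\frac\gamma T\{\chi(s/T)\iota(c_s)+\epsilon_T\},$$
where $\epsilon_T\to0$ is nonnegative and does not depend on the problem.

Fix $\eta>0$. By uniform continuity, for large $T$ we have $\iota(x)+\eta\ge\iota(c_s)+\eta/2$ whenever $c_s\le x\le c_{s+1}$. Decreasing steps contribute negatively to the following integral, so
$$\int_{c_0}^{c_{T-1}}\frac{dx}{\iota(x)+\eta}\le\frac\gamma T\sum_{s=0}^{T-2}\Big\{\chi(s/T)+\frac{2\epsilon_T}\eta\Big\}=\gamma\{\Theta+o(1)\}.\tag{11}$$

Choose problems that attain the harm to within $o(\gamma)$. It suffices to consider subsequences along which $\gamma$, $c_0$ and $c_{T-1}$ converge, say to $\gamma_*$, $c$ and $c'$.

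If $\gamma_*=0$, then (11) gives $c_{T-1}-c_0\le\{(2\pi)^{-1/2}+\eta\}\gamma\{\Theta+o(1)\}$. As $\eta$ is arbitrary, this is the required bound.

If $\gamma_*>0$, we may assume $c<c'$. Letting $T\to\infty$ and then $\eta\to0$ in (11) gives $\Phi^{-1}(c')-\Phi^{-1}(c)\le\gamma_*\Theta$. An interval of given length has the greatest normal mass when it is centered at zero. Hence $c'-c\le2\Phi(\gamma_*\Theta/2)-1$.

#### A.4.2 Lower bound

A constant reward shows that the harm is nonnegative, so assume $\Theta>0$. Let $O=\{y\in(0,1):\chi(y)>0\}$. Choose a continuous $\alpha\ge0$ with compact support in $O$ and with $\alpha<\chi$ on $O$. Its integral $\theta$ can be made arbitrarily close to $\Theta$. Let $U\subset O$ be a compact neighborhood of its support.

Let $q_*$ be the smallest of the probabilities in Lemma 2(i), so that $q_*\to1/2$. Put $\epsilon=2^{2-M}$, so that $T\epsilon=o(\gamma)$. Define
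$$c(y)=\Phi\Big(\gamma\Big\{\int_0^y\alpha-\frac\theta2\Big\}\Big),\qquad c_s=c(s/T)-s\epsilon,\qquad\tau_s=\frac{c((s+1)/T)-c(s/T)}{q_*}.$$
The $c_s$ are bounded away from 0 and 1, and
$$c_{s+1}=c_s+q_*\tau_s-\epsilon,\qquad\tau_s=(2\gamma/T)\{\alpha(s/T)\iota(c_s)+o(1)\}.$$

Build a comb with $s_0=0$ and $v=c_0$. If $s/T\in U$, take $B_s$ from Lemma 2(iii) with $c=c_s$, and put
$$\sigma_s=\min_{1\le m\le M}\frac{\beta_s(m)-c_s}m=(2\gamma/T)\{\chi(s/T)\iota(c_s)+o(1)\}.$$
Otherwise let $B_s$ pay the sure reward $c_s$, and put $\sigma_s=0$. In both cases $\beta_s(0)=c_s$ and $\beta_s(m)\ge c_s+\sigma_sm$ for $m\le M$.

For large $T$,
$$\tau_0=0,\qquad0\le\tau_s\le\sigma_s,\qquad\tau_{s+1}\le(\sigma_s+\tau_s)/2.\tag{12}$$
Indeed, on $U$ the gap $\sigma_s-\tau_s$ is at least a positive constant times $\gamma/T$, whereas $\tau_{s+1}-\tau_s=o(\gamma/T)$. Off $U$, we have $\tau_s=\tau_{s+1}=0$.

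We claim that
$$x_s(m)\ge c_s+\tau_sm-\epsilon(2^m-1),\qquad0\le m\le\min(M,T-1-s).\tag{13}$$
This holds at $s=0$. It also holds at $m=M$, where the right side is negative. Suppose it holds at $s$, and take $m<M$ with $m\le T-2-s$. Write $p=p_s(m)\ge1/2$ and $q=q_s(m)\ge q_*$. In (7), bound the maximum below by $\beta_s(m)$. Both terms in the minimum obey the bound (13) at $m+1$. With (12),
$$\begin{aligned}x_{s+1}(m)&\ge p(c_s+\sigma_sm)+q\{c_s+\tau_s(m+1)-\epsilon(2^{m+1}-1)\}\\&\ge(c_s+q_*\tau_s-\epsilon)+\tau_{s+1}m-\epsilon(2^m-1).\end{aligned}$$
This is (13) at $s+1$.

In particular $x_s(0)\ge\beta_s(0)$ for all $s$, so some maximizer has value $c(0)$. Since $U$ is bounded away from 1, the first $r$ exits that a patient meets pay sure rewards of at least $c(1)-T\epsilon$, with $r$ proportional to $T$. Hence
$${\rm Harm}(\phi_T)\ge c(1)-c(0)-T\epsilon-2^{-r}=2\Phi(\gamma\theta/2)-1-o(\gamma).$$
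Replacing $\theta$ by $\Theta$ changes the right side by at most $\gamma(\Theta-\theta)$. Letting $\theta\uparrow\Theta$ completes the proof. ∎

### A.5 Proof of Corollary 1

In both parts $\phi_T$ is strictly increasing and convex, so the prices are positive and nonincreasing. Put $k=T-m$ and regard $k$ as a real variable.

In (a), $u=d\int_0^1(k-v)^{d-1}dv$. For $k\ge T/5$, differentiation in $k$ gives
$$(\log u)'=O(d/T),\qquad(\log u)''=-\frac{d-1}{k^2}\{1+O(1/T)\}+O(d^2/T^4).$$
So Assumption 2 holds with $\gamma_T=(d-1)/\sqrt T$ and $\kappa(x)=(1-x)^{-2}$. Substituting $y=z^2$,
$$\Theta=\int_0^1\frac{2z^2}{(2-z^2)^2}\,dz=\Big[\frac z{2-z^2}\Big]_0^1-\int_0^1\frac{dz}{2-z^2}=\Theta_0.$$

In (b), $u=T^{-1}\int_0^1F'((k-v)/T)\,dv$. Thus $(\log u)'=O(1/T)$ and $(\log u)''=T^{-2}\{(\log F')''(k/T)+o(1)\}$, uniformly in $k$. Assumption 2 holds with $\gamma_T=T^{-1/2}$ and $\kappa(x)=-(\log F')''(1-x)$. The result follows from Theorem 3 and $2\Phi(x/2)-1=x/\sqrt{2\pi}+o(x)$. ∎
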